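# Almost Convex Functions: A Short Proof of the Conjugacy and Duality Theorems

Claude

*Autonomous unpublished manuscript*

**Summary.** We give a short proof of the formula of Boţ, Grad and Wanka for the conjugate of $f\circ A$, where $f$ is an almost convex function on $\mathbb{R}^m$, not necessarily proper, and $A:\mathbb{R}^n\to\mathbb{R}^m$ is a linear operator whose range meets the relative interior of the domain of $f$. The proof consists of one separation, applied to a dense convex subset of the epigraph. It assumes neither the convex case of the formula nor the calculus of relative interiors, and the separation lemma is proved too. For proper functions, under the usual relative interior conditions, the formulae for conjugates of sums and Fenchel duality follow. All these statements also cover nearly convex functions whose epigraphs have non-empty relative interior.

**Key words:** almost convex functions, nearly convex functions, conjugate functions, Fenchel duality, separation

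**AMS subject classification (2020).** 26B25, 49N15, 90C46

## 1 Introduction

The basic conjugacy formulae of convex analysis survive certain failures of convexity on the boundary of the domain. Boţ, Grad and Wanka [2] established this for the almost convex functions of Frenk and Kassay [6]. Their main result, Theorem 3 in [2], says that
$$(f\circ A)^*(p)=\inf\{f^*(q):A^*q=p\}$$
if $f$ is almost convex and the range of the linear operator $A$ meets $\operatorname{ri}(\operatorname{dom}(f))$. The infimum is attained whenever it is taken over a non-empty set. The other conjugacy and duality theorems of [2] are deduced from this one.

The proof in [2] is a reduction to the lower-semicontinuous hull $\bar f$. A description of $\operatorname{ri}(\operatorname{epi}(\bar f))$ shows that $f=\bar f$ on $\operatorname{ri}(\operatorname{dom}(f))$. Three separate cases then give $(f\circ A)^*=(\bar f\circ A)^*$, and the convex version of the formula, Theorem 16.3 in [12], completes the argument.

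Several later papers treat the same class, in [7], [11] and [13] under the name "nearly convex". Boţ, Kassay and Wanka [4] extend the calculus of relative interiors to it and obtain duality by perturbations. Li and Mastroeni [8] study it through near equality. Huy, Nam and Yen reprove the formula for proper functions (Theorem 6.7 in [7]), deriving it from a theorem on conjugates of optimal value functions with set-valued constraints. Thieu and Yen [13] return to the hull and compare a constrained problem with its closed convex counterpart.

In this paper we construct the minimizer $q$ directly. The only consequence of almost convexity that we use is that $\operatorname{epi}(f)$ has a dense convex subset $C$. Since $C$ lies in the epigraph, a convex set built from it misses the origin and can be separated from it. Since $C$ is dense, the resulting linear inequality holds on the whole epigraph. No values of $\bar f$ are computed, and improper functions need no separate treatment.

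The ingredients are known. Sets lying between a convex set and its closure go back to Minty [10]. The closest earlier argument is that of Nam, Thieu and Yen (Theorem 3.2 in [11]), who separate two such sets with disjoint relative interiors by separating dense convex subsets and passing to the closure. Separating and then excluding a vertical hyperplane is the classical way to Fenchel duality (Theorem 31.1 in [12]). Our contribution is to combine these ideas so that no relative interior has to be computed and the theorem rests on two elementary lemmas.

Section 2 proves these lemmas. Section 3 provides dense convex subsets of epigraphs, and Section 4 contains the main proof and its consequences. Section 5 compares the argument with the earlier ones. The main theorem needs only Lemmas 1 and 2 and Proposition 1.

## 2 Preliminaries

We use the notation of [2]. For $X\subseteq\mathbb{R}^d$, the closure and the affine hull are $\operatorname{cl}(X)$ and $\operatorname{aff}(X)$, and $\operatorname{ri}(X)$ is the interior of $X$ relative to $\operatorname{aff}(X)$. The adjoint of a linear operator $A$ is $A^*$, and $\inf\emptyset=+\infty$.

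For $f:\mathbb{R}^m\to\overline{\mathbb{R}}=\mathbb{R}\cup\{\pm\infty\}$ we write
$$\operatorname{dom}(f)=\{y:f(y)<+\infty\},\qquad \operatorname{epi}(f)=\{(y,r)\in\mathbb{R}^m\times\mathbb{R}:f(y)\le r\}.$$
The function is *proper* if its domain is non-empty and it never takes the value $-\infty$. Whether or not $f$ is proper, its *conjugate* is
$$f^*(q)=\sup_{y\in\mathbb{R}^m}\{q^Ty-f(y)\}=\sup_{(y,r)\in\operatorname{epi}(f)}\{q^Ty-r\}.$$

**Definition 1.** *([1], [2], [6]) A function $f:\mathbb{R}^m\to\overline{\mathbb{R}}$ is*

(i) almost convex *if $\operatorname{cl}(\operatorname{epi}(f))$ is convex and its relative interior is contained in $\operatorname{epi}(f)$;*

(ii) nearly convex *if $\alpha\operatorname{epi}(f)+(1-\alpha)\operatorname{epi}(f)\subseteq\operatorname{epi}(f)$ for some $\alpha\in\,]0,1[$.*

Both lemmas below are classical. For the first see Section 6 of [12]. Versions of the compactness argument used for the second appear in Chapter 3 of [9] and in Exercise 1.9 of [5].

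**Lemma 1.** *If $K\subseteq\mathbb{R}^d$ is non-empty and convex, then $\operatorname{ri}(K)$ is convex and dense in $K$.*

*Proof.* Take a maximal affinely independent subset of $K$. Its convex combinations with positive coefficients form a subset of $K$ that is open in $\operatorname{aff}(K)$, so $W=\operatorname{ri}(K)\ne\emptyset$. For $z\in K$ and $t\in\,]0,1]$, the set $(1-t)z+tW$ is open in $\operatorname{aff}(K)$ and contained in $K$, hence in $W$. Taking $z\in W$ gives convexity, and letting $t\downarrow0$ gives density. □

**Lemma 2.** *If $S\subseteq\mathbb{R}^d$ is non-empty and convex and $0\notin S$, then there is an $a\in\mathbb{R}^d$ such that $a^Tz\ge0$ for all $z\in S$, with strict inequality for some $z\in S$.*

*Proof.* For $z\in S$ let $\Sigma_z$ be the compact set of unit vectors $a$ in the linear span of $S$ with $a^Tz\ge0$. Given $z_1,\dots,z_k\in S$, let $v$ be a point of least norm in their convex hull. Then $v\in S$, so $v\ne0$. The function $t\mapsto\|v+t(z_i-v)\|^2$ is minimal over $[0,1]$ at $0$, whence $v^Tz_i\ge\|v\|^2$. Thus $v/\|v\|\in\Sigma_{z_1}\cap\dots\cap\Sigma_{z_k}$. By compactness, all the sets $\Sigma_z$ have a common point $a$. Being a non-zero vector in the span of $S$, it is not orthogonal to $S$. □

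## 3 Dense convex subsets of epigraphs

We now isolate the property on which the main proof depends.

**Definition 2.** *A function $f:\mathbb{R}^m\to\overline{\mathbb{R}}$ has* property (D) *if there is a convex set $C$ with*
$$C\subseteq\operatorname{epi}(f)\subseteq\operatorname{cl}(C). \tag{D}$$

**Proposition 1.** *Every almost convex function has property (D).*

*Proof.* If the epigraph is empty, take $C=\emptyset$. Otherwise take $C=\operatorname{ri}(\operatorname{cl}(\operatorname{epi}(f)))$ and apply Lemma 1. □

*Remark 1.* Property (D) is known to be equivalent to almost convexity (see Proposition 2.1 in [7]), so it does not define a larger class. We use only the implication just proved.

The next two statements serve only for the consequences of the main theorem. The first corresponds to Theorem 2 and Corollary 1 in [2], from where we take the operator $L$.

**Proposition 2.** *If $f_i:\mathbb{R}^{m_i}\to\overline{\mathbb{R}}$, $i=1,\dots,k$, are proper and have property (D), then $F(y^1,\dots,y^k)=\sum_{i=1}^kf_i(y^i)$ has property (D).*

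*Proof.* The linear operator
$$L\big((y^1,r_1),\dots,(y^k,r_k)\big)=(y^1,\dots,y^k,r_1+\dots+r_k)$$
maps $\prod_i\operatorname{epi}(f_i)$ into $\operatorname{epi}(F)$. It maps it onto $\operatorname{epi}(F)$: if $\sum_if_i(y^i)\le r$, then all the summands are finite, and $r$ can be split into numbers $r_i\ge f_i(y^i)$. Let $C_i$ be a dense convex subset of $\operatorname{epi}(f_i)$. Then $L(\prod_iC_i)$ is a convex subset of $\operatorname{epi}(F)$, and it is dense there because $L$ is continuous. □

The second follows from results of Aleman [1]. We include a proof so that the nearly convex case is self-contained as well.

**Proposition 3.** *Every nearly convex function $f$ with $\operatorname{ri}(\operatorname{epi}(f))\neq\emptyset$ has property (D).*

*Proof.* Put $X=\operatorname{epi}(f)$, $W=\operatorname{ri}(X)$ and
$$T=\{t\in[0,1]:(1-t)X+tX\subseteq X\}.$$
The set $T$ contains $0$ and $1$, and together with $a$ and $b$ it contains $\alpha a+(1-\alpha)b$, where $\alpha$ is as in Definition 1. The same holds for $\operatorname{cl}(T)$. Hence $[0,1]\setminus\operatorname{cl}(T)$ has no component $]a,b[$, that is, $T$ is dense in $[0,1]$.

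Let $z\in X$, $w\in W$ and $\lambda\in\,]0,1]$. Choose a positive $t\in T$ so close to $\lambda$ that $w'=z+(\lambda/t)(w-z)\in W$. Then
$$(1-\lambda)z+\lambda w=(1-t)z+tw'\in(1-t)z+tW.$$
The last set is open in $\operatorname{aff}(X)$ and contained in $X$, hence in $W$. Taking $z\in W$ shows that $W$ is convex, and letting $\lambda\downarrow0$ shows that it is dense in $X$. □

## 4 Conjugate formulae and Fenchel duality

We begin with the main result, Theorem 3 in [2].

**Theorem 1.** *Let $f:\mathbb{R}^m\to\overline{\mathbb{R}}$ have property (D), as every almost convex function does. Let $A:\mathbb{R}^n\to\mathbb{R}^m$ be linear, with $Ax'\in\operatorname{ri}(\operatorname{dom}(f))$ for some $x'\in\mathbb{R}^n$. Then for every $p\in\mathbb{R}^n$*
$$(f\circ A)^*(p)=\inf\{f^*(q):A^*q=p\}, \tag{1}$$
*and the infimum is attained whenever the equation $A^*q=p$ has a solution.*

*Proof.* Put $\beta=(f\circ A)^*(p)$. If $A^*q=p$, then
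$$f^*(q)\ge\sup_{x\in\mathbb{R}^n}\{q^TAx-f(Ax)\}=\beta.$$
This proves everything when $\beta=+\infty$. Since $Ax'\in\operatorname{dom}(f)$, we have $\beta>-\infty$. So let $\beta$ be real. It suffices to find $q$ with $A^*q=p$ and $f^*(q)\le\beta$.

Take $C$ as in (D) and consider the non-empty convex set
$$S=\big\{(y-Ax,\ r+\beta-p^Tx+t):(y,r)\in C,\ x\in\mathbb{R}^n,\ t>0\big\}.$$
It does not contain the origin, because $y=Ax$ implies $r\ge f(Ax)\ge p^Tx-\beta$. Lemma 2 gives a vector $(-q,s)\in\mathbb{R}^m\times\mathbb{R}$ such that
$$s(r+\beta+t)-q^Ty+(A^*q-sp)^Tx\ge0 \tag{2}$$
for all $(y,r)\in C$, $x\in\mathbb{R}^n$ and $t>0$, with strict inequality at least once. As $x$ is arbitrary, $A^*q=sp$. Letting $t\to+\infty$ gives $s\ge0$. Letting $t\downarrow0$ and using $\operatorname{epi}(f)\subseteq\operatorname{cl}(C)$ gives
$$q^Ty\le s(r+\beta)\qquad\forall (y,r)\in\operatorname{epi}(f). \tag{3}$$

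Suppose that $s=0$. Then $A^*q=0$, so $q^TAx'=0$, while $q^Ty\le0$ on $\operatorname{dom}(f)$ by (3). For $y\in\operatorname{dom}(f)$ and small $\varepsilon>0$, the point $Ax'-\varepsilon(y-Ax')$ also lies in $\operatorname{dom}(f)$, which yields $q^Ty\ge0$. Hence $q^Ty=0$ on $\operatorname{dom}(f)$ and (2) is never strict, a contradiction.

Thus $s>0$, and after scaling $s=1$. Now $A^*q=p$, and (3) says that $f^*(q)\le\beta$. □

*Remark 2.* If $A^*q=p$ has no solution, both sides of (1) equal $+\infty$. Attainment in Theorem 3 of [2] has to be read with this exception, which is already present for convex functions.

The inclusion $C\subseteq\operatorname{epi}(f)$ is what keeps the origin out of $S$. Convexity of $\operatorname{cl}(\operatorname{epi}(f))$ alone is not enough, as was observed for Fenchel duality in [3].

*Example 1.* Let $f(y_1,y_2)=1$ if $y_2=0$ and $f(y_1,y_2)=0$ otherwise, and let $Ax=(x,0)$ for $x\in\mathbb{R}$. Then $\operatorname{dom}(f)=\mathbb{R}^2$ and $\operatorname{cl}(\operatorname{epi}(f))=\mathbb{R}^2\times[0,+\infty[$. The conjugate $f^*$ is $0$ at the origin and $+\infty$ elsewhere. At $p=0$ the left-hand side of (1) is $-1$ and the right-hand side is $0$.

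The remaining conjugate formulae of [2] are cases of a single statement.

**Theorem 2.** *For $i=1,\dots,k$, let $f_i:\mathbb{R}^{m_i}\to\overline{\mathbb{R}}$ be proper with property (D), and let $A_i:\mathbb{R}^n\to\mathbb{R}^{m_i}$ be linear. Suppose that some $x'\in\mathbb{R}^n$ satisfies $A_ix'\in\operatorname{ri}(\operatorname{dom}(f_i))$ for all $i$. Then for every $p\in\mathbb{R}^n$*
$$\Big(\sum_{i=1}^kf_i\circ A_i\Big)^*(p)=\inf\Big\{\sum_{i=1}^kf_i^*(q^i):\sum_{i=1}^kA_i^*q^i=p\Big\},$$
*and the infimum is attained whenever the constraint can be satisfied.*

*Proof.* Let $F$ be as in Proposition 2 and put $Ax=(A_1x,\dots,A_kx)$. The set $\prod_i\operatorname{ri}(\operatorname{dom}(f_i))$ contains $Ax'$ and lies in $\operatorname{dom}(F)=\prod_i\operatorname{dom}(f_i)$. It is open in the affine set $\prod_i\operatorname{aff}(\operatorname{dom}(f_i))$, which contains $\operatorname{dom}(F)$. Hence $Ax'\in\operatorname{ri}(\operatorname{dom}(F))$, and Theorem 1 applies to $F$ and $A$. It gives the assertion, since
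$$F^*(q^1,\dots,q^k)=\sum_{i=1}^kf_i^*(q^i),\qquad A^*(q^1,\dots,q^k)=\sum_{i=1}^kA_i^*q^i.\qquad\square$$

Choosing the identity for every $A_i$, we obtain Theorem 4 in [2].

**Corollary 1.** *Let $f_1,\dots,f_k:\mathbb{R}^n\to\overline{\mathbb{R}}$ be proper with property (D), and let $\bigcap_{i=1}^k\operatorname{ri}(\operatorname{dom}(f_i))\ne\emptyset$. Then for every $p\in\mathbb{R}^n$*
$$(f_1+\dots+f_k)^*(p)=\min\Big\{\sum_{i=1}^kf_i^*(p^i):\sum_{i=1}^kp^i=p\Big\}.$$

Choosing $k=2$, the identity for $A_1$ and $A_2=A$, we obtain Theorem 5 in [2].

**Corollary 2.** *Let $f:\mathbb{R}^n\to\overline{\mathbb{R}}$ and $g:\mathbb{R}^m\to\overline{\mathbb{R}}$ be proper with property (D). Let $A:\mathbb{R}^n\to\mathbb{R}^m$ be linear, with $Ax'\in\operatorname{ri}(\operatorname{dom}(g))$ for some $x'\in\operatorname{ri}(\operatorname{dom}(f))$. Then for every $p\in\mathbb{R}^n$*
$$(f+g\circ A)^*(p)=\min_{q\in\mathbb{R}^m}\{f^*(p-A^*q)+g^*(q)\}.$$

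Setting $p=0$, replacing $q$ by $-q$ and changing signs gives Fenchel duality. This is Theorem 6 in [2], and for $A$ the identity it is Theorem 7 there.

**Corollary 3.** *Under the hypotheses of Corollary 2,*
$$\inf_{x\in\mathbb{R}^n}\big[f(x)+g(Ax)\big]=\max_{q\in\mathbb{R}^m}\{-f^*(A^*q)-g^*(-q)\}.$$

*Remark 3.* By Proposition 3, each function in Theorems 1 and 2 and Corollaries 1–3 may be taken nearly convex, provided that its epigraph has non-empty relative interior. This gives Corollaries 2–6 in [2].

## 5 Conclusions

We have proved Theorems 3–7 and Corollaries 2–6 of [2] under their original hypotheses, using only linear algebra and the elementary topology of $\mathbb{R}^n$.

The proof of the main theorem dispenses with the following parts of the argument in [2]: the formula for the relative interior of an epigraph, the coincidence of $f$ and $\bar f$ on $\operatorname{ri}(\operatorname{dom}(f))$, the structure of improper convex functions, the two approximation arguments for $(f\circ A)^*$, and Theorem 16.3 in [12]. It also needs none of the rules for relative interiors of images and intersections, and none of the optimal value functions, used in [4] and [7].

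A reduction to $\bar f$, however short, must still be followed by a proof of the convex case. Here the two cases have one proof. For convex $f$ one takes $C=\operatorname{epi}(f)$, and almost convexity costs only Lemma 1 and the passage to the closure in (3).
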